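# Signal-Aware Sampling for Data Freshness: A Square-Root Law for Gaussian and Product Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sampling times are chosen without looking at a stationary Markov source, the information that the delivered samples carry about its current value is a non-linear function of the age of information. Sun and Cyr optimized this function and asked how signal-dependent sampling and timing information could do better.

We bound the gain for all stationary Gaussian sources, and for stationary sources with independent finite-valued components whose symbol probabilities are at least $p_0$. Packets may carry any function of the observed past, and delivery times must not depend on packet contents or on later packets. If the best age-based sampler attains $I$ nats, no causal sampler attains more than $I+53\sqrt{1+\kappa I}$, where $\kappa=1$ for the first class and $\kappa=4/\sqrt{p_0}$ for the second. The bound is free of the dimension, and its order is tight.

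We then find the asymptotic gain for $n$ i.i.d. Gauss–Markov or binary symmetric Markov symbols, sent through a FIFO queue with instantaneous acknowledgements and i.i.d. service times of finite variance. Apart from two boundary cases, there are three regimes. In continuous time, the gain tends to an explicit constant. In discrete time, it vanishes if the age-optimal policy is deterministic, and it equals $c\sqrt n+O(1)$, with $c$ explicit, if the rate constraint forces that policy to randomize.

## I. Introduction

A receiver that monitors a remote source always works with old data. The *age of information* $\Delta_t$ records how old the freshest delivered sample is [2]. The harm done by a given age depends on the source, so Sun and Cyr [1] measured freshness by non-linear age functions. One of their examples is the mutual information between the source value $X_t$ and the delivered data $W_t$. For a stationary Markov source sampled at times independent of the signal,

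$$I(X_t;W_t)=\mathbb E[u(\Delta_t)] \tag{1}$$

with $u$ non-increasing, and a threshold policy maximizes its time average.

Identity (1) fails once the sampler watches the signal. Such a sampler can save its packets for surprising moments, and the receiver can learn from the time stamps and from silence. How to use these possibilities was left open in [1, Section III-B]. The answer decides whether age-based design is only a convenient restriction or is close to a fundamental limit.

We show that it is close to a fundamental limit for broad classes of information-rich sources. Our contributions are the following.

- For Gaussian sources, Markov or not, no causal sampler exceeds the right side of (1) by more than the order of its square root plus one. The same holds for products of finite-valued components with symbol probabilities bounded below (Theorem 1). The channel may be any system whose delivery times ignore packet contents and later packets. A weaker bound covers every stationary source with bounded information and bounded information variance (Theorem 2).

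- For $n$ independent copies of either example source of [1], sent through the queue of [1] with finite-variance service times, we find the second-order term of the signal-aware optimum, except in two boundary cases (Theorems 3 and 4). These results also show that the square root in Theorem 1 is necessary.

- In that queueing model, simple changes to the policy of [1] attain the second-order term. In continuous time, the prediction error shifts the age threshold. In discrete time, a test on the prediction error replaces the coin of the randomized policy. Timing information affects only the remainder terms.

Section II reviews related work, and Section III sets up the problem. Section IV states the results, which are proved in Section V and evaluated in Section VI.

## II. Related Work

Age-optimal sampling through a queue was studied in [3] and extended to general monotonic age functions in [1]. Signal-aware sampling has mostly been studied under squared error. For a scalar Wiener process without delay, it improves on periodic sampling by a factor of three [4]. Optimal threshold rules are known for scalar sources with random delay [5], [6] and without delay [7], [8]. The information carried by silence is exploited in [9], [10].

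The closest precedent for our conclusion is the isotropic $n$-dimensional Wiener process without delay. There, event triggering reduces the squared error only by the factor $n/(n+2)$; see [11], [12]. That calculation rests on rotational symmetry and scaling. We know of no earlier bound on the mutual information gain that is uniform over Gaussian sources and channels, and of no second-order result for the problem of [1].

Several of our tools are borrowed. Selection bias is bounded by entropy as in Russo and Zou [13], and this bound is chained across scales as in Asadi, Abbe, and Verdú [14]. The canonical form of the Gaussian information density is classical [15]. Our Lagrangian follows [1], and the use of a conditional expected loss at delivery as a trigger appears in [6]. The coefficient in Theorem 4 has the same Gaussian-quantile form as the second-order term in [16].

## III. Model, Metrics, and Formulation

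### A. System Model

Time is continuous or discrete. In discrete time, $\int_a^b$ denotes the sum over $a,\dots,b-1$. Logarithms are natural.

The source is a stationary pair $(X_t,O_t)$ on the whole time axis. The receiver is interested in $X_t$, whose law is $\mu$, and the sampler observes $O_t$. In [1], $O=X$. In continuous time, $O$ is assumed continuous in probability. Let $\mathcal F_s=\sigma(O_r:r\le s)$.

Packet $i$ is generated at time $S_i$, has content $C_i$, and is delivered at time $D_i\in[S_i,\infty]$. Here $0\le S_0\le S_1\le\cdots$, with finitely many packets in any bounded interval. The sampler chooses times and contents causally from $O$, its private randomness, and any feedback. We assume the following throughout.

**Channel assumption.** $D_i$ is a function of $S_0,\dots,S_i$ and of channel randomness independent of the source. Feedback is a function of the sampling times so far and the channel randomness.

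This allows FIFO queues, tandems of them, erasures, and independent delays with reordering. It excludes preemption by later packets.

Let $R$ collect the channel and private randomness, and put $\mathcal G_s=\sigma(R)\vee\mathcal F_s$. Then $S_i$ is a $(\mathcal G_s)$-stopping time, and $(C_i,D_i)$ is $\mathcal G_{S_i}$-measurable. The delivered data and the age are

$$W_t=\{(i,S_i,D_i,C_i):D_i\le t\},\qquad \Delta_t=t-\max\{S_i:D_i\le t\},$$

with $\Delta_t=\infty$ before the first delivery.

### B. Freshness Metric and Source Classes

The metric $I(X_t;W_t)$ counts everything that can be inferred from contents, time stamps, and silence. The associated age utility is

$$u(\delta)=I(X_t;\mathcal F_{t-\delta}),\qquad u(\infty)=0 .$$

When $u(\delta)<\infty$, let $\iota_\delta$ be the logarithm of the $\mu$-density of the law of $X_t$ given $\mathcal F_{t-\delta}$, evaluated at $X_t$. Thus $\mathbb E\iota_\delta=u(\delta)$. Set $\iota_\infty=0$.

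We consider two source classes, each with a constant $\kappa$.

1. *Gaussian sources* ($\kappa=1$). The pair $(X,O)$ is jointly Gaussian, of any finite dimension.
2. *Product sources* ($\kappa=4/\sqrt{p_0}$). The source consists of finitely many independent components $(X^j,O^j)$, which need not be identical. Each $X_t^j$ takes finitely many values, each with probability at least $p_0$.

### C. Formulation of the Sampling Problem

For $f_{\max}\in(0,\infty]$, the signal-aware optimum is

$$\bar I_{\rm opt}=\sup\ \liminf_{T\to\infty}\frac1T\int_0^T I(X_t;W_t)\,dt
\quad\text{s.t.}\quad
\limsup_{T\to\infty}\frac{\mathbb E\,\#\{i:S_i\le T\}}{T}\le f_{\max}, \tag{2}$$

where the supremum is over all causal policies.

A policy is *signal-agnostic* if its sampling times are functions of $R$. Let $\bar I_{\rm age}$ be the supremum in (2) over these policies. They satisfy (1) when each packet carries the observed past, and other contents cannot do better. Computing $\bar I_{\rm age}$ is therefore a pure age optimization problem. For a Markov source with $O=X$, the plain sample $C_i=X_{S_i}$ already gives (1).

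## IV. Main Results: The Value of Signal Awareness

### A. A Square-Root Law

For $U\ge0$, put $M=1+\kappa U$, $\ell=1+\log(1+M)$, and

$$\Lambda(U)=\min\big\{53\sqrt M,\ \ 1+3\ell+2\sqrt{M\ell}\,\big\}.$$

The first term has the right order, and the second is smaller at practical sizes.

**Theorem 1 (Square-root law).** *For a Gaussian or product source, every causal policy satisfies, at every time $t$,*

$$I(X_t;W_t)\le \mathbb E[u(\Delta_t)]+\Lambda\big(\mathbb E[u(\Delta_t)]\big).$$

**Corollary 1.** *For a Gaussian or product source and every $f_{\max}$,*

$$\bar I_{\rm age}\le\bar I_{\rm opt}\le\bar I_{\rm age}+\Lambda(\bar I_{\rm age}).$$

For other sources, concentration of the information density still gives a first-order statement.

**Theorem 2 (General sources).** *For any stationary source with $u(0)<\infty$ and $\operatorname{Var}\iota_\delta\le v$ for all $\delta$, and any integer $K\ge1$,*

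$$\bar I_{\rm opt}\le\bar I_{\rm age}+u(0)/K+\sqrt{Kv}+\log(K+1).$$

*Hence the gain is $o(u(0))$ along any sequence of sources with $u(0)\to\infty$ and $v=o(u(0)^2)$.*

Some hypothesis on the source is needed. Let $X_t=O_t\in\{0,1\}^n$ be redrawn uniformly with probability $1/2$ in each slot. Take unit delay and $f_{\max}=1/2$. Conditioning on whether a redraw occurred gives

$$(2^{-\delta}n-1)\log2\le u(\delta)\le2^{-\delta}n\log2 .$$

The age is one in at most half of the slots, so $\bar I_{\rm age}\le\frac38n\log2$. Sampling at every change always reveals $X_{t-1}$, so $\bar I_{\rm opt}\ge(\frac n2-1)\log2$. Here the gain is linear in $n$.

### B. Sources with $n$ Symbols

We now specialize to the system of [1]: a single-server FIFO queue with instantaneous acknowledgements, no other feedback, and $S_0=0$. The service times $Y_i$ are i.i.d. copies of $Y$, with distribution function $F$, $\mathbb EY>0$, and $\mathbb EY^2<\infty$. In discrete time, $Y\ge1$.

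The source $X=O$ consists of $n$ i.i.d. stationary Markov processes with mean zero, variance one, and autocorrelation $\rho^\delta$, where $0<\rho<1$. They are Gaussian or $\pm1$-valued. Then $u=nu_1$. The table defines $u_1$, the centered prediction error $N$, and three auxiliary functions; $h$ is the binary entropy.

| | Gauss–Markov | Binary Markov |
|---|---|---|
| $u_1(\delta)$ | $-\frac12\log(1-\rho^{2\delta})$ | $\log2-h\big(\frac{1-\rho^\delta}2\big)$ |
| $N(s,\delta)$ | $\sum_j[(X^j_{s+\delta}-\rho^\delta X^j_s)^2-1+\rho^{2\delta}]$ | $\sum_j[\rho^\delta-X^j_{s+\delta}X^j_s]$ |
| $\nu(\delta)=\frac1n\operatorname{Var}N$ | $2(1-\rho^{2\delta})^2$ | $1-\rho^{2\delta}$ |
| $c(\delta)$ | $1/(2-2\rho^{2\delta})$ | $\operatorname{artanh}\rho^\delta$ |
| $r(y)$ | $\rho^{2y}$ | $\rho^y$ |

Define

$$\bar u(a)=\mathbb E[u_1(a+Y)],\qquad \gamma(a)=\mathbb E[c(a+Y)r(Y)],\qquad \sigma^2(a)=\gamma(a)^2\nu(a),$$

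$$\Psi(b)=\mathbb E\int_0^Y(\bar u(a)-b)\,da+\int_0^\infty F(a)(\bar u(a)-b)^+da .$$

In this notation, the solution in [1, Theorems 1–4] is as follows. There is a threshold $\beta>0$. When the server is idle, the sampler waits while $\bar u(\Delta_t)>\beta$ and samples if $\bar u(\Delta_t)<\beta$. At equality it samples in continuous time, and it may randomize in discrete time. Its rate $f_*$ and the multiplier $\alpha=f_*\Psi(\beta)$ satisfy

$$f_*\le f_{\max},\qquad \alpha\ge0,\qquad f_*=f_{\max}\ \text{ if }\alpha>0. \tag{3}$$

Such a $\beta$ is found by lowering $b$ from the root of the convex function $\Psi$ until the rate constraint can be met. The policy attains $n\bar I_1$, where $\bar I_1=\beta+\alpha$.

Below, $n\to\infty$ with $\rho$, $F$, and $f_{\max}$ fixed.

### C. Continuous-time Sampling

The function $\bar u$ decreases strictly to zero, and $\beta\le\bar I_1<\bar u(0)$. Hence $\bar u(a_*)=\beta$ has a unique root $a_*>0$. Put $d=|\bar u'(a_*)|$.

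**Theorem 3 (Continuous time).** *In the model of Section IV-B, if $\Pr[Y=a_*]=0$, then*

$$\bar I_{\rm opt}=n\bar I_1+\frac{f_*F(a_*)\sigma^2(a_*)}{2d}+o(1). \tag{4}$$

*With $a_0=a_*-n^{-1/4}$, this expansion is attained by sending plain samples at the times*

$$S_{i+1}=S_i+\begin{cases}\max\Big\{a_0,\ a_*-\dfrac{\gamma(a_0)N(S_i,a_0)}{nd}\Big\},&Y_i\le a_0,\\[2mm] \max\{Y_i,a_*\},&Y_i>a_0.\end{cases} \tag{5}$$

Thus the total gain over all $n$ symbols stays bounded.

**Corollary 2.** *For Gauss–Markov symbols, the limiting gain in (4) is at most $(e^x-1)/(2x)$ nats, where $x=2a_*\log(1/\rho)$. This bound tends to $1/2$ as $x\to0$.*

*Proof.* Differentiation gives $d=2\log(1/\rho)\rho^{2a_*}\gamma(a_*)$. Substitute this into (4), and use $\gamma(a_*)\le c(a_*)$ and $f_*\le1/a_*$. ∎

### D. Discrete-time Sampling

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

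**Theorem 4 (Discrete time).** *Consider the model of Section IV-B.*

*(a) If $\beta$ can be chosen so that $\bar u(a)\ne\beta$ for every $a$ with $F(a)>0$, then*

$$\bar I_{\rm opt}=n\bar I_1+o(1).$$

*(b) Suppose that $\alpha>0$ and $\beta=\bar u(a_*)$ with $F(a_*)>0$. Suppose that the policy of [1], when idle at age $a_*$, samples with probability $\lambda\in(0,1)$. Then*

$$\bar I_{\rm opt}=n\bar I_1+\sqrt n\,f_{\max}F(a_*)\,\sigma(a_*)\,\varphi\big(\Phi^{-1}(\lambda)\big)+O(1). \tag{6}$$

*This expansion is attained by changing only the randomized decision: sample at age $a_*$ if $N(S_i,a_*)$ lies in the top fraction $\lambda$ of its distribution, breaking ties at random.*

In all three regimes $\bar I_{\rm age}=n\bar I_1$, because $\bar I_{\rm age}$ is proportional to $n$ and lies between $n\bar I_1$ and $\bar I_{\rm opt}$. Hence (6) shows that the order $\sqrt{\bar I_{\rm age}}$ in Corollary 1 is tight for both source classes.

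Two boundary cases are not covered by Theorems 3 and 4. One is an atom of $Y$ at $a_*$ in continuous time. The other is a tie $\bar u(a)=\beta$ with $F(a)>0$ and $\alpha=0$ in discrete time. Corollary 1 applies to both.

## V. Proofs of the Main Results

Write $\eta(p)=p\log(1/p)$ and $g(x)=(1+x)\log(1+x)-x\log x$. A random variable on $\{0,1,\dots\}$ with mean at most $x$ has entropy at most $g(x)$. Moreover, $g(x)\le1+\log(1+x)$ and $g(x)\le2\sqrt x$.

### A. The Information Carried by Silence

**Lemma 1.** *Let $X$ have law $\mu$, and let $\{E_k\}$ be a countable partition with finite entropy. For each $k$, let $\mathcal H_k$ be a $\sigma$-field such that, on $E_k$:*

- *$W$ agrees with an $\mathcal H_k$-measurable variable;*
- *the law of $X$ given $\mathcal H_k$ has a $\mu$-density, whose logarithm at $X$ is $\iota^{(k)}$.*

*Put $q_k=\Pr[E_k|\mathcal H_k,X]$ and $\bar q_k=\Pr[E_k|\mathcal H_k]$. Then*

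$$I(X;W)\le\mathbb E\sum_k\iota^{(k)}1_{E_k}+\sum_ks_k,\qquad s_k:=\mathbb E\Big[q_k\log\frac{q_k}{\bar q_k}\Big]\le\eta(\Pr[E_k]).$$

*Proof.* The events $\bigcup_k(E_k\cap H_k)$, with $H_k\in\mathcal H_k$, form a $\sigma$-field $\mathcal H\supseteq\sigma(W)$. By Bayes' rule, the density of $X$ given $\mathcal H$, evaluated at $X$, equals $e^{\iota^{(k)}}q_k/\bar q_k$ on $E_k$. Its expected logarithm is $I(X;\mathcal H)\ge I(X;W)$. Finally, $q_k\le1$ and Jensen's inequality give $s_k\le\mathbb E\eta(\bar q_k)\le\eta(\Pr[E_k])$. ∎

### B. Proofs of Theorem 1, Corollary 1, and Theorem 2

Put $Z_\delta=\iota_\delta-u(\delta)$. The next lemma removes the dimension from the problem, by controlling the fluctuations of $Z$ on a scale set by $u$.

**Lemma 2.** *For a Gaussian or product source, there is a non-increasing, right-continuous function $w$ with $u\le w\le\kappa u$ and the following property. If $\delta'\le\delta\le\infty$, $w(\delta')<\infty$, and $0<\theta\le\frac12$, then*

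$$u(\delta')-u(\delta)\le w(\delta')-w(\delta),\qquad \log\mathbb Ee^{\theta(Z_{\delta'}-Z_\delta)}\le\theta^2\,[w(\delta')-w(\delta)].$$

*Proof.* See Appendix A. ∎

**Quantizing the age.** Assume $U=\mathbb Eu(\Delta_t)<\infty$, since otherwise there is nothing to prove. Define

$$L=\lceil w(\Delta_t)\rceil,\qquad\delta_k=\min\{\delta\in[0,\infty]:w(\delta)\le k\}.$$

Then $\mathbb EL\le M$. On $\{L=k\}$ we have $\Delta_t\ge\delta_k$ and

$$k-1<w(\Delta_t)\le w(\delta_k)\le k.$$

On this event, $W_t$ contains only packets generated by time $t-\delta_k$, so it agrees with a $\mathcal G_{t-\delta_k}$-measurable variable. Since $R$ is independent of the source, Lemma 1 applies with $\iota^{(k)}=\iota_{\delta_k}$. Lemma 2 gives $u(\delta_L)\le u(\Delta_t)+1$. Therefore

$$I(X_t;W_t)\le U+1+g(M)+\mathbb EZ_{\delta_L}. \tag{7}$$

The last term is a selection bias, which arises because $L$ depends on the signal.

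**Bounding the bias at one scale.** Suppose $\log\mathbb Ee^{\theta\zeta}\le\theta^2v$ and $\Pr[E]=p>0$. Applying $x\le e^x-1$ to $x=\theta\zeta-\theta^2v+\log p$ gives

$$\zeta1_E\le\Big[\theta v-\frac{1+\log p}\theta\Big]1_E+\frac p\theta\,e^{\theta\zeta-\theta^2v}. \tag{8}$$

The right side has mean at most $\theta vp+\eta(p)/\theta$. In both uses below, the right sides are summable in $L^1$.

Take $\zeta=Z_{\delta_k}$, $v=k$, and $E=\{L=k\}$, and sum over $k$. With $\theta=\min\{\frac12,\sqrt{\ell/M}\}$,

$$\mathbb EZ_{\delta_L}\le\theta M+\ell/\theta\le2\sqrt{M\ell}+2\ell .$$

Together with (7), this gives the second bound in $\Lambda$.

**Chaining.** Let $\mathcal K=\{k\ge0:w(\delta_k)>k-1\}$. This set contains $0$ and every value of $L$. For $k\in\mathcal K$, let $k^{(m)}$ be the smallest $k'\in\mathcal K$ with $\lfloor k'/2^m\rfloor=\lfloor k/2^m\rfloor$. Since $Z_{\delta_0}=0$,

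$$Z_{\delta_k}=\sum_{m\ge0}\big(Z_{\delta_{k^{(m)}}}-Z_{\delta_{k^{(m+1)}}}\big).$$

The $m$-th term depends on $k$ only through $j=\lfloor k/2^m\rfloor$, and it vanishes for even $j$. Its two values of $w$ differ by at most $2^{m+1}$.

For each odd $j$, apply (8) with $E=\{\lfloor L/2^m\rfloor=j\}$, $v=2^{m+1}$, and $\theta=2^{-1-m/2}$. The variable $\lfloor L/2^m\rfloor$ has mean at most $x_m=M2^{-m}$. With $g_1(x)=\min\{1,x\}+2g(x)$, we obtain

$$\mathbb EZ_{\delta_L}\le\sqrt M\sum_{m\ge0}\frac{g_1(x_m)}{\sqrt{x_m}}\le\frac{\sqrt M}{2-\sqrt2}\int_0^\infty\frac{g_1(x)}{x^{3/2}}\,dx=\frac{4+8\pi}{2-\sqrt2}\sqrt M<50\sqrt M.$$

The integral here is an ordinary one. The second inequality uses the monotonicity of $g_1$ on each interval $[x_m,2x_m]$. The equality uses

$$\int_0^\infty x^{-3/2}g(x)\,dx=4\int_0^\infty\log(1+s^{-2})\,ds=4\pi .$$

Since $1+g(M)\le3\sqrt M$, Theorem 1 follows from (7). ∎

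**Proof of Corollary 1.** Given a feasible policy, run it on a privately simulated, independent copy of the source. By the channel assumption, the sampling and delivery times keep their joint law. The new schedule is therefore feasible, signal-agnostic, and has the same $\mathbb Eu(\Delta_t)$. Since $\Lambda$ is increasing and concave, averaging Theorem 1 over time gives the claim. ∎

**Proof of Theorem 2.** We may assume $u(0)>0$. The function $u$ is right-continuous, because mutual information is continuous along increasing $\sigma$-fields. Repeat the derivation of (7) with $w=Ku/u(0)$. The rounding error is now at most $u(0)/K$, and $L\le K$. By Cauchy–Schwarz,

$$\mathbb EZ_{\delta_L}\le\sum_{k=1}^K\sqrt{v\Pr[L=k]}\le\sqrt{Kv}.$$

Conclude as in Corollary 1. ∎

### C. Reformulation of the Queueing Problem

In the model of Section IV-B, direct calculation gives

$$\iota_\delta=nu_1(\delta)-c(\delta)N(t-\delta,\delta)+V_t. \tag{9}$$

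Here $V_t=(\|X_t\|^2-n)/2$ for Gaussian symbols and $V_t=0$ for binary symbols. The term $V_t$ has mean zero and does not depend on the policy. We use three further facts.

- **(N1)** At a stopping time $B$, the process $N(B,\cdot)$ is independent of the past and has the law of $N(0,\cdot)$.
- **(N2)** $\mathbb E[N(s,a+y)\mid\mathcal F_{s+a}]=r(y)N(s,a)$.
- **(N3)** Both $V_t$ and $c(\delta)N(s,\delta)$ are sums of $n$ i.i.d. centered variables, whose moments of each order are bounded uniformly in $\delta>0$.

Put $\xi(s,a)=-\gamma(a)N(s,a)$. Since $\gamma(a)\le c(a)$, (N3) holds for $\xi$ too. Each such sum $\zeta$ satisfies $\mathbb E|\zeta|^k=O(n^{k/2})$. Taking $k=12$ gives, for fixed $\epsilon>0$,

$$\mathbb E\big(|\zeta|-\epsilon n^{3/4}\big)^+=O(n^{-2}). \tag{10}$$

Let $B_i=D_i-Y_i$ be the time at which packet $i$ enters service. Put $A_i=B_{i+1}-B_i\ge Y_i$, with $A_i=\infty$ if no packet follows. The service time $Y_i$ is independent of the collection formed by the source, the private randomness, $Y_0,\dots,Y_{i-1}$, and $B_0,\dots,B_i$.

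**Lemma 3.** *Let $\psi(s,\delta)$ be a function of $s$, $\delta$, and the source path, and let $Y$ be independent of everything else. If the right side converges absolutely, then*

$$\mathbb E\Big[1_{\{B_i\le T\}}\int_{Y_i}^{A_i+Y_{i+1}}\psi(B_i,\delta)\,d\delta\Big]=\mathbb E\Big[1_{\{B_i\le T\}}\int_0^{A_i}\psi(B_i,a+Y)\,da\Big].$$

*Proof.* By monotone convergence and linearity, it suffices to treat bounded $\psi\ge0$. For each $\delta$, the indicator of the range on the left is

$$1_{\{Y_i\le\delta\}}-1_{\{Y_{i+1}\le\delta-A_i\}}.$$

By independence, its two terms may be replaced inside the expectation by $F(\delta)$ and $F(\delta-A_i)$. Their difference is $\Pr[Y\le\delta<A_i+Y\mid A_i]$. ∎

### D. A Lagrangian Bound

Let $b=b_n\to\beta$, and fix $a_1$ with $u_1(a_1)\le\beta/3$. Put $x_a=n(\bar u(a)-b)$ and

$$J_n(a)=\sup_{\chi}\big\{\mathbb E[(x_a+\xi(0,a))\chi]+\eta(\mathbb E\chi)\big\}-x_a^+,\qquad \Gamma_n=\int_0^{a_1}F(a)J_n(a)\,da,$$

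where $\chi$ ranges over $[0,1]$-valued random variables. Here $\chi$ represents the decision to keep waiting at age $a$, and $\eta$ accounts for silence.

**Lemma 4.** *With $f_0=\min\{f_{\max},1/\mathbb EY\}$,*

$$\bar I_{\rm opt}\le nb+f_0\,[\,n\Psi(b)+\Gamma_n\,]^++o(1).$$

*Proof.* See Appendix B. ∎

By (3), $f_0\Psi(\beta)=\alpha$. Abbreviate $\xi=\xi(0,a)$. Since $\eta\le1$,

$$J_n(a)\le\mathbb E(x_a+\xi)^+-x_a^++1. \tag{11}$$

If $x_a>0$, the inequality $\eta(p)\le1-p$ gives $J_n(a)\le\mathbb E(1-x_a-\xi)^+$. If $x_a<0$, the inequality

$$\eta(p)\le2p\log n+n^{-2} \tag{12}$$

gives $J_n(a)\le\mathbb E(x_a+\xi+2\log n)^++n^{-2}$. Also $J_n\ge0$. Hence, by (10),

$$J_n(a)=O(n^{-2})\quad\text{uniformly over all }a\text{ with }|x_a|\ge\epsilon n^{3/4}. \tag{13}$$

### E. Upper Bounds in Theorems 3 and 4

Let $G$ be standard normal, and write $\sigma=\sigma(a_*)$. We use the mean central limit theorem [17]. If $\zeta$ is a sum of $n$ i.i.d. centered variables with variance $s^2>0$ and third absolute moment $m_3$, then every 1-Lipschitz function $f$ satisfies

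$$|\mathbb Ef(\zeta)-\mathbb Ef(s\sqrt n\,G)|\le m_3/s^2. \tag{14}$$

**Theorem 4(a).** Take $b=\beta$. By (13), $\Gamma_n\to0$, so Lemma 4 gives $\bar I_{\rm opt}\le n(\beta+\alpha)+o(1)$.

**Theorem 4(b).** Let $z=\Phi^{-1}(\lambda)$ and $b=\beta+z\sigma/\sqrt n$. Then $x_{a_*}=-z\sigma\sqrt n$, and (13) applies at every other age. By (11),

$$n\Psi(b)+\Gamma_n\le n\Psi(\beta)-z\sigma\sqrt n\,\mathbb E\max\{Y,a_*\}+F(a_*)\,\mathbb E\big(\xi(0,a_*)-z\sigma\sqrt n\big)^++O(1).$$

By (14), the last expectation is $\sigma\sqrt n\,[\varphi(z)-z(1-\lambda)]+O(1)$. The rate constraint is tight, so

$$1/f_{\max}=\mathbb E\max\{Y,a_*\}+F(a_*)(1-\lambda).$$

The bound therefore becomes

$$n\Psi(\beta)-z\sigma\sqrt n/f_{\max}+F(a_*)\sigma\varphi(z)\sqrt n+O(1),$$

which is positive for large $n$. Since $f_0=f_{\max}$, Lemma 4 gives the upper bound in (6).

**Theorem 3.** Put $\Gamma=F(a_*)\sigma^2/(2d)$. Fix $\epsilon>0$ and take $b=\beta+f_*(\Gamma+\epsilon)/n$.

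If $|a-a_*|\ge n^{-1/4}$, then $|x_a|\ge dn^{3/4}/2$ for large $n$. By (13), these ages contribute $o(1)$ to $\Gamma_n$. On the remaining window we use (11), whose constant term also contributes $o(1)$.

Substitute $a=a_*+s/\sqrt n$. Then $x_a/\sqrt n\to-sd$ and $F(a)\to F(a_*)$. By (14),

$$n^{-1/2}\big[\mathbb E(x_a+\xi)^+-x_a^+\big]\to\mathbb E(\sigma G-sd)^+-(-sd)^+ .$$

The left side is at most $n^{-1/2}\mathbb E(|\xi|-|x_a|)^+$. By the fourth-moment bound, this is $O(1/(1+|s|^3))$ throughout the window. The right side integrates over $s$ to $\sigma^2/(2d)$. Dominated convergence gives $\limsup\Gamma_n\le\Gamma$.

Since $\Psi'(\beta)=-\mathbb E\max\{Y,a_*\}=-1/f_*$,

$$n\Psi(b)+\Gamma_n\le n\Psi(\beta)-\epsilon+o(1).$$

Lemma 4 now gives $\bar I_{\rm opt}\le n\bar I_1+f_*(\Gamma+\epsilon)+o(1)$, and $\epsilon$ is arbitrary.

### F. Achievability in Theorems 3 and 4

In each proposed policy, $B_i=S_i$. The interval $A_i$ is chosen causally by a fixed rule from $Y_i$, $N(S_i,\cdot)$, and a fresh coin. By (N1), the $A_i$ are i.i.d., and they have a finite second moment.

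We have $I(X_t;W_t)\ge\mathbb E\iota_{\Delta_t}$, because the difference is the expected divergence between the true posterior and the transition law from the last sample. Insert (9). The term $V_t$ contributes nothing, since $\{t<D_0\}$ is independent of the source. Lemma 3, (N2), and the renewal reward theorem show that the policy attains at least

$$\frac1{\mathbb EA_0}\,\mathbb E\int_0^{A_0}\big[n\bar u(a)+\xi(0,a)\big]\,da. \tag{15}$$

The cycle rewards are integrable by (N3), Hölder's inequality, and $\mathbb EA_0^2<\infty$.

**Theorem 4.** For the policy of [1], (15) equals $n\bar I_1$, which proves (a).

In (b), the modified policy leaves the law of $A_0$ unchanged, so it is feasible. It waits when $\xi=\xi(0,a_*)$ lies in the top fraction $1-\lambda$ of its distribution. Its gain in (15) is $f_{\max}F(a_*)$ times

$$\mathbb E[\xi1_{\rm wait}]=\min_x\{\mathbb E(\xi-x)^++(1-\lambda)x\}=\sigma\sqrt n\,\varphi(z)+O(1).$$

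The last step holds because (14) is uniform in $x$. This proves (6). ∎

**Theorem 3.** Put $Q_n=\xi(0,a_0)/\sqrt n$. On $\{Y_0\le a_0\}$, policy (5) has $A_0=a_*+\tau$, where

$$\tau=\max\{Q_n/(d\sqrt n),\,-n^{-1/4}\}.$$

By (10), $0\le\mathbb E\tau=O(n^{-3})$. The policy is therefore feasible, and $\mathbb EA_0=1/f_*+O(n^{-3})$.

For $a\ge a_0$, (N2) gives $\mathbb E[\xi(0,a)|\mathcal F_{a_0}]=k_n(a)\sqrt n\,Q_n$, where

$$k_n(a)=\gamma(a)r(a-a_0)/\gamma(a_0)\in[0,1].$$

This factor tends to $1$ as $n\to\infty$ and $a\to a_*$. Consequently,

$$\mathbb E\int_0^{A_0}[n\bar u(a)-n\beta+\xi(0,a)]\,da=n\Psi(\beta)+F(a_0)\,\mathbb E\int_{a_*}^{a_*+\tau}\big[n(\bar u(a)-\beta)+k_n(a)\sqrt n\,Q_n\big]da.$$

The last integral equals $-Q_n^2/(2d)+Q_n^2/d$, up to a term that vanishes in probability. Its absolute value is at most a constant times $Q_n^2$, because $\bar u$ is Lipschitz on $[a_*/2,\infty)$. The fourth moments of $Q_n$ are bounded and $\mathbb EQ_n^2\to\sigma^2$, so its expectation tends to $\sigma^2/(2d)$. Hence (15) equals $n\bar I_1+f_*\Gamma+o(1)$. ∎

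## VI. Numerical Results

The following numbers are evaluations of the formulas above. For any Gaussian source, Corollary 1 gives these guarantees.

| $\bar I_{\rm age}$ (nats) | Bound on the gain (nats) | Bound on the relative gain |
|---|---|---|
| $10^3$ | 203 | 20.3% |
| $10^4$ | 671 | 6.8% |
| $10^6$ | 7744 | 0.78% |

For an instance of Theorem 4(b), take Gauss–Markov symbols, $Y\equiv1$, and $f_{\max}=2/3$. Then $a_*=1$, $\lambda=1/2$, and $\Psi(\beta)=u_1(1)-u_1(2)>0$. Thus

$$\bar I_{\rm opt}=\frac{2u_1(1)+u_1(2)}3\,n+\frac{\rho^2}{3\sqrt\pi\,(1+\rho^2)}\sqrt n+O(1).$$

At $\rho=0.9$, the two coefficients are about $0.731$ and $0.084$. If the rate is lowered to $f_{\max}=1/2$, Theorem 4(a) applies, and sampling every second slot is optimal to within $o(1)$ nats in total.

## VII. Conclusion

For Gaussian and product sources, on channels whose delivery times ignore contents and later packets, the non-linear age function of [1] determines the signal-aware optimum up to a square-root term. For $n$ copies of the two example sources of [1], outside two boundary cases, the structure of the age-optimal policy decides whether the gain vanishes, converges, or grows as $\sqrt n$. The best constant in Theorem 1, the two boundary cases, and preemptive channels are not settled here.

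## Appendix A: Proof of Lemma 2

In continuous time, $\mathcal F_{t-\delta}$ increases to $\mathcal F_{t-\delta_0}$, up to null sets, as $\delta\downarrow\delta_0$. This holds because $O$ is continuous in probability. Conditional covariances and conditional probabilities therefore converge, which gives the right-continuity of both functions $w$ below.

**Gaussian sources.** Take $w=u$, and work on the support of $\mu$. Let $\Sigma$ and $\Sigma'$ be the covariances of the errors in estimating $X_t$ from $\mathcal F_{t-\delta}$ and $\mathcal F_{t-\delta'}$. Their cross-covariance is $\Sigma'$. Since $u(\delta')<\infty$, we have $0\prec\Sigma'\preceq\Sigma$.

Choose coordinates in which $\Sigma=I$ and $\Sigma'=\operatorname{diag}(1-\varrho_j^2)$. Let $e_j$ and $e'_j$ be the coordinates of the two errors, normalized to unit variance. Then

$$u(\delta')-u(\delta)=-\tfrac12\sum_j\log(1-\varrho_j^2),\qquad Z_{\delta'}-Z_\delta=\tfrac12\sum_j(e_j-e'_j)(e_j+e'_j).$$

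The pairs $(e_j,e'_j)$ are independent, with correlations $\sqrt{1-\varrho_j^2}$. Hence $Z_{\delta'}-Z_\delta$ has the law of $\sum_j\varrho_jG_jG'_j$, where all $G_j,G'_j$ are independent standard normals. By the convexity of $-\log(1-x)$,

$$\log\mathbb Ee^{\theta(Z_{\delta'}-Z_\delta)}=-\tfrac12\sum_j\log(1-\theta^2\varrho_j^2)\le\theta^2[u(\delta')-u(\delta)].$$

**Product sources.** All quantities in the lemma add over independent components, so consider one component. Let $P_\delta$ be the law of $X_t$ given $\mathcal F_{t-\delta}$, with $P_\infty=\mu$. Define

$$w(\delta)=8\sum_y\Big(\sqrt{\mu(y)}-\mathbb E\sqrt{P_\delta(y)}\Big)=4\,\mathbb E\sum_y\frac{\big(\sqrt{P_\delta(y)}-\sqrt{\mu(y)}\big)^2}{\sqrt{\mu(y)}}.$$

Since $\sum_y(\sqrt{P_\delta}-\sqrt\mu)^2\le D(P_\delta\|\mu)$, we have $w\le4u/\sqrt{p_0}$.

Write $P=P_\delta$, $P'=P_{\delta'}$, and $s=\sqrt{P'/P}$ on the support of $P$. Put $\mathcal T=\mathbb E\sum_y\sqrt P\,(s-1)^2$. The identity $\mathbb E[P'|\mathcal F_{t-\delta}]=P$ gives

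$$w(\delta')-w(\delta)=4\mathcal T.$$

Using $\log s\le s-1$, $\sqrt P\le1$, and $s\sqrt P\le1$, we get

$$u(\delta')-u(\delta)=\mathbb E\sum_yP\,(s^2\log s^2-s^2+1)\le\mathbb E\sum_yP\,(s-1)^2(2s+1)\le3\mathcal T.$$

This proves the first inequality. Taking $\delta=\infty$ gives $u\le w$.

Now let $\zeta=\iota_{\delta'}-\iota_\delta=2\log s(X_t)$. Since $2\theta\le1$, comparison of power series gives

$$e^{\theta\zeta}-1-\theta\zeta\le4\theta^2\big(e^{|\zeta|/2}-1-|\zeta|/2\big)\le4\theta^2\big(e^{\zeta/2}+e^{-\zeta/2}-2\big).$$

The last bracket equals $(s-1)^2/s$ at $X_t$, and $X_t$ has conditional law $P'=Ps^2$. Therefore

$$\log\mathbb Ee^{\theta(\zeta-\mathbb E\zeta)}\le\mathbb E[e^{\theta\zeta}-1-\theta\zeta]\le4\theta^2\,\mathbb E\sum_yPs(s-1)^2\le4\theta^2\mathcal T.\qquad∎$$

## Appendix B: Proof of Lemma 4

Fix a feasible policy. Every $o(1)$ term below refers to $n\to\infty$ and is uniform in the policy and in $t$.

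Let $\mathcal H_i$ be generated by the source up to time $B_i$, the private randomness, and $Y_0,\dots,Y_i$. Packets $0,\dots,i$ are $\mathcal H_i$-measurable, even if they waited in the queue. Define

$$m_i(a)=\Pr[A_i>a\mid\mathcal H_i],\qquad\omega(a)=\Pr[a+Y<n],$$

$$\psi(s,\delta)=\big[n(u_1(\delta)-b)-c(\delta)N(s,\delta)\big]1_{\{\delta<n\}}.$$

**Step 1: Removing long ages.** Apply Lemma 1 to the events

$$E_i=\{D_i\le t<D_{i+1},\ t-B_i<n\}$$

with the fields $\mathcal H_i$, and to the remaining event $E_\infty$ with the field $\mathcal G_{t-n}$. The partition has finite entropy, since the number of deliveries by time $t$ has finite mean. By the strong Markov property, the log-density on $E_i$ is (9) with $\delta=t-B_i$. In continuous time, we discard the countably many $t$ at which some $B_i$ has an atom.

Let $p=\Pr[E_\infty]$. Since $u(n)=nu_1(n)\to0$, Pinsker's inequality gives $\mathbb E\iota_n^+\le u(n)+\sqrt{u(n)/2}=o(1)$. By (12), $E_\infty$ contributes at most $2p\log n+o(1)$. By (10),

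$$\mathbb E[V_t1_{E_\infty^c}]=-\mathbb E[V_t1_{E_\infty}]\le n^{3/4}p+o(1).$$

For large $n$ we have $n^{3/4}+2\log n\le nb$, so

$$I(X_t;W_t)\le nb+\sum_i\mathbb E\big[\psi(B_i,t-B_i)1_{\{D_i\le t<D_{i+1}\}}\big]+\sum_is_i(t)+o(1), \tag{16}$$

where $s_i(t)$ is the silence term of Lemma 1.

**Step 2: Bounding silence.** Outside the $\mathcal H_i$-measurable event $\{D_i\le t<B_i+n\}$, we have $q_i=0$. On that event, the independence of $Y_{i+1}$ gives

$$q_i=\int\Pr[A_i>t-B_i-y\mid\mathcal H_i,X_t]\,dF(y).$$

The function $q\log(q/\bar q)$ is jointly convex. Applying this fact, and then the last step of Lemma 1 for each $y$, yields

$$s_i(t)\le\mathbb E\Big[1_{\{B_i\le t<B_i+n\}}\int\eta\big(m_i(t-B_i-y)\big)\,dF(y)\Big].$$

Since $m_i(a)=1$ for $a<Y_i$,

$$\int_0^Ts_i(t)\,dt\le\mathbb E\Big[1_{\{B_i\le T\}}\int_{Y_i}^\infty\omega(a)\,\eta(m_i(a))\,da\Big].$$

**Step 3: Passing to cycles.** Integrate (16) over $[0,T]$, and complete every cycle with $B_i\le T$. Only cycles with $B_i\ge T-n$ are affected. Their expected number is bounded by the renewal function of $F$ at $n$, so the error is bounded in $T$ for fixed $n$.

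The event $\{A_i>a\}$ is determined by $\mathcal H_i$ and the source up to time $B_i+a$. By Lemma 3 and (N2), cycle $i$ therefore contributes at most

$$\mathbb E\Big[1_{\{B_i\le T\}}\Big(\int_0^{A_i}\big[\tilde x_a-\tilde\gamma(a)N(B_i,a)\big]da+\int_{Y_i}^\infty\omega(a)\eta(m_i(a))\,da\Big)\Big], \tag{17}$$

where

$$\tilde x_a=n\,\mathbb E[(u_1(a+Y)-b)1_{\{a+Y<n\}}],\qquad\tilde\gamma(a)=\mathbb E[c(a+Y)r(Y)1_{\{a+Y<n\}}].$$

Note that $\tilde x_a\le x_a+nb\Pr[a+Y\ge n]$.

**Step 4: Bounding each age.** Condition on $\mathcal H_i$ and use (N1). There are three ranges.

*Busy ages, $a<Y_i$.* The $N$ term has mean zero. After averaging over $Y_i$, these ages contribute at most

$$\mathbb E\int_0^Yx_a\,da+nb\,\mathbb E\big[Y_01_{\{Y_0+Y_1\ge n\}}\big].$$

The second term is $o(1)$ because $\mathbb EY^2<\infty$.

*Idle ages with $a\ge a_1$.* For large $n$, we have $\tilde x_a\le-n\beta\omega(a)/2$ and $\tilde\gamma(a)\le\omega(a)c(a)$. By (12) and (10), each such age contributes at most

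$$\omega(a)\Big\{\mathbb E\big(c(a)|N(0,a)|+2\log n-n\beta/2\big)^++n^{-2}\Big\}=O(n^{-2}).$$

Ages $a\ge n$ contribute nothing, so the total is at most $O(1/n)$.

*Idle ages with $a<a_1$.* Here $n\Pr[Y\ge n-a_1]\to0$. Replacing $(\tilde x_a,\tilde\gamma,\omega)$ by $(x_a,\gamma,1)$ therefore gives an upper bound up to $o(1)$. Taking $\chi=1_{\{A_i>a\}}$ in the definition of $J_n$ bounds the contribution by $x_a^++J_n(a)+o(1)$. The condition $Y_i\le a$ has probability $F(a)$ and is independent of $\{B_i\le T\}$.

Since $x_a^+=0$ for $a\ge a_1$, the three ranges together show that (17) is at most

$$\Pr[B_i\le T]\,\big(n\Psi(b)+\Gamma_n+o(1)\big).$$

Finally, $B_i\ge S_i$ and $B_i\ge Y_0+\dots+Y_{i-1}$. The rate constraint and the elementary renewal theorem give $\limsup_T T^{-1}\sum_i\Pr[B_i\le T]\le f_0$. Summing over $i$, dividing by $T$, and letting $T\to\infty$ proves the lemma. ∎

## References

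[1] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, 2019; arXiv:1812.07241.

[2] S. Kaul, R. D. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[4] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE CDC*, 2002.

[5] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

[6] T. Z. Ornee and Y. Sun, "Sampling and remote estimation for the Ornstein-Uhlenbeck process through queues: Age of information and beyond," *IEEE/ACM Trans. Netw.*, 2021.

[7] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, 2011.

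[8] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," *IEEE Trans. Inf. Theory*, 2021.

[9] P. Talli et al., "Pragmatic communication for remote control of finite-state Markov processes," arXiv:2405.10672.

[10] J. Luo, A. Ephremides, and N. Pappas, "Innovation-based sampling for new information," arXiv:2609.37757.

[11] K. Nar and T. Başar, "Sampling multidimensional Wiener processes," *IEEE CDC*, 2014.

[12] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," *IEEE CDC*, 2017.

[13] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, 2020.

[14] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," *NeurIPS*, 2018.

[15] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

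[16] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, 2015.

[17] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, 2010.
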